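\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Sufficient Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ps}{\mathsf P}
\newcommand{\tr}{{\scriptscriptstyle\mathsf T}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\Var}{Var}

\title{Tracking Time-Varying Log-Concave Distributions\\ without Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

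\begin{document}
\maketitle

\begin{abstract}
Narayanan and Rakhlin proved that the Dikin walk can follow a sequence of log-concave distributions on a convex body in $\R^d$. Their theorem gives a contraction rate of order $r^2/(d\nu^2)$, where $r$ is the step size and $\nu$ is the parameter of the self-concordant barrier. We give a short proof that uses neither isoperimetry nor conductance. Its only geometric inputs are the basic property of Dikin ellipsoids and the fact that marginals of log-concave functions are log-concave. Under the same hypotheses, the proof yields the better rate $r^2/(d\nu)$, whose order cannot be improved.
\end{abstract}

\section{Introduction}

Fix a convex body $\K\subset\R^d$ with interior $\Omega$. Convex functions $s_0,s_1,\ldots:\K\to\R$ arrive one at a time, and each determines a log-concave probability measure
\begin{align}\label{eq:mu}
	d\mu_t(x)\propto e^{-s_t(x)}\,dx,\qquad x\in\K .
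\end{align}
The task is to maintain a random point whose law at time $t$ is close to $\mu_t$. Narayanan and Rakhlin \cite{NR} do this with a Metropolis version of the Dikin walk of \cite{KN,Narayanan}, started in each round from the point reached in the previous one. Their main result \cite[Theorem~6]{NR} is that the $\LL_2$ error $\xi_t$ after round $t$ obeys
\begin{align}\label{eq:NR}
	\xi_t\le\Big(1-\frac{r_t^2}{Cd\nu^2}\Big)^{\tau_t}\Big(\beta_t^{3/2}\xi_{t-1}+\sqrt{\beta_t}\,(\beta_t-1)\Big).
\end{align}
Here $\tau_t$ and $r_t$ are the number and the size of the steps, $\beta_t$ bounds the density ratio between $\mu_{t-1}$ and $\mu_t$, and $\nu$ is the parameter of an arbitrary self-concordant barrier for $\K$. This paper gives a simpler proof of \eqref{eq:NR}, with $\nu$ in place of $\nu^2$.

The substance of \eqref{eq:NR} is a spectral gap. In \cite{NR} it is obtained from the cross-ratio isoperimetric inequality of Lov\'asz and Vempala \cite{LV}, which rests on the localization lemma. That inequality is moved to the Riemannian metric of the barrier by way of the Hilbert metric. It is then combined with an overlap estimate for the transition kernel to bound the conductance, and the Cheeger inequality of Lov\'asz and Simonovits \cite{LS} turns conductance into a gap. The later analyses of the Dikin walk known to us keep the route through isoperimetry and conductance. Sachdeva and Vishnoi \cite{SV} simplified the overlap estimate for the uniform distribution on a polytope. The works \cite{LLV,KV,CK} study larger steps under additional hypotheses on the metric, and express their bounds through a symmetry parameter, for which the general estimate is $O(\nu^2)$.

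Our proof works with functions instead of sets, and has three steps. First, every log-concave measure on $\K$ satisfies a Poincar\'e inequality in the barrier metric with constant $4\nu$. Second, the transition laws from nearby points overlap; Markov's inequality and a reflection suffice for this. Third, overlap allows any function to be approximated by one whose gradient is controlled by the Dirichlet form of the walk. The Poincar\'e inequality for the approximation is then the spectral gap. Localization, the Hilbert metric, conductance and Cheeger's inequality all drop out. Beyond standard real analysis, we quote only Pr\'ekopa's theorem and the property \eqref{eq:dikin} of Dikin ellipsoids.

Each step has antecedents. The Poincar\'e inequality is a real counterpart of the Donnelly--Fefferman estimate in complex analysis \cite{DF}. We deduce it from the Brascamp--Lieb inequality \cite{BL} by the change of weight that Berndtsson and Charpentier \cite{BC} used in the complex case. That Brascamp--Lieb follows from Pr\'ekopa's theorem is also known \cite{BobLed,Cordero}, and we include the argument. The overlap lemma, and the idea of keeping the downhill half of the proposals, are from \cite{NR}; we only shorten the proof. Conductance has recently been bypassed for other chains, by Kook and Vempala \cite{KVgap} for Hit-and-Run and by Andrieu and Power \cite{AP} for random walk Metropolis. The latter work is the closest to our third step, since it too applies a Poincar\'e inequality to an approximation of the test function. Its transfer theorem requires a smoothing kernel that is dominated by the chain and has bounded Fisher information. We use an infimum over paths, which requires only overlap. The chaining behind this infimum is borrowed from the proof that Haj\l asz gradients are upper gradients \cite{Hajlasz,Shan,JSYY}.

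Section~\ref{sec:geometry} states the Poincar\'e inequality. Section~\ref{sec:chain} defines the walk and bounds its spectral gap, and Section~\ref{sec:tracking} deduces the tracking theorem. Two examples appear in Section~\ref{sec:apps}. The deferred proofs are in Sections~\ref{sec:proofs} and~\ref{sec:overlap}, and Section~\ref{sec:barriers} records what we use about barriers.

\section{Geometry of the Barrier}\label{sec:geometry}

Let $F$ be a self-concordant barrier for $\K$ with parameter $\nu\ge1$, and write $H(x)\deq D^2F(x)$. The Euclidean norm is denoted by $|\cdot|$. For a vector $v$ and a function $g$, put
$$\|v\|_x^2\deq v^\tr H(x)v,\qquad |\nabla g|_*^2(x)\deq\nabla g(x)^\tr H(x)^{-1}\nabla g(x).$$
By a \emph{path} we mean a piecewise $C^1$ curve $\Gamma:[0,1]\to\Omega$. Integrals along paths are taken in the barrier metric, so that $\int_\Gamma m\deq\int_0^1m(\Gamma(u))\|\Gamma'(u)\|_{\Gamma(u)}\,du$. The length of $\Gamma$ is $\int_\Gamma1$, and $\rho(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. The following inequality takes the place of isoperimetry.

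\begin{theorem}\label{thm:poincare}
Let $s:\K\to\R$ be convex and let $\mu$ be the probability measure on $\K$ with density proportional to $e^{-s}$. Every bounded, locally Lipschitz $g:\Omega\to\R$ satisfies
$$\Var_\mu g\le4\nu\int|\nabla g|_*^2\,d\mu .$$
\end{theorem}

The idea is that multiplying the density by $e^{-F/\nu}$ adds curvature $H/\nu$, while the bound $|\nabla F|_*^2\le\nu$ lets us remove this factor again at a constant cost.

\section{The Markov Chain}\label{sec:chain}

Fix $s$ and $\mu$ as in Theorem~\ref{thm:poincare}, and a step size $r>0$. From $x\in\Omega$, the walk of \cite{NR} stays put with probability $1/2$. Otherwise it draws $z$ from the Gaussian density
$$G_x(z)\deq\Big(\frac{d}{\pi r^2}\Big)^{d/2}\sqrt{\det H(x)}\,\exp\Big(-\frac{d\|z-x\|_x^2}{r^2}\Big),$$
whose covariance is $\frac{r^2}{2d}H(x)^{-1}$, and applies the Metropolis filter for $\mu$. Thus the transition kernel $\Ps(x,\cdot)$ consists of an atom at $x$ and the density
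\begin{align}\label{eq:p}
	p(x,z)\deq\tfrac12\min\big\{G_x(z),\;G_z(x)e^{s(x)-s(z)}\big\},\qquad z\in\Omega .
\end{align}
Since $e^{-s(x)}p(x,z)$ is symmetric, $\Ps$ is self-adjoint on $\LL_2(\mu)$, and one step maps a law with $\mu$-density $u$ to the law with $\mu$-density $\Ps u$. Being the average of the identity and a self-adjoint contraction, $\Ps$ is positive semidefinite. We write $\|\cdot\|_\mu$ for the norm of $\LL_2(\mu)$. The Dirichlet form is
$$\cE(f)\deq\inner{f,f-\Ps f}_\mu=\frac12\iint(f(x)-f(z))^2p(x,z)\,dz\,d\mu(x).$$

\subsection{Step Size Condition}\label{sec:step}

We need a single hypothesis on the step size. Fix a constant $B\ge0$.

\begin{condition}[Second Differences]\label{cond}
The step size satisfies $r\le1/d$, and
$$s(x+h)+s(x-h)-2s(x)\le2B\qquad\text{whenever }x\in\Omega\text{ and }\|h\|_x\le\tfrac34r .$$
\end{condition}

This covers all four step size conditions of \cite{NR}, each of which includes $r\le1/d$. To see this, let $2R$ be the diameter of $\K$. For $x,h$ as above, \eqref{eq:dikin} gives $x\pm h/r\in\K$, so $|h|\le rR$.
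\begin{enumerate}
	\item If $s$ is linear, take $B=0$.
	\item If $s$ is $L$-Lipschitz and $r\le1/L$, take $B=R$.
	\item If $\nabla s$ is $\sigma$-Lipschitz and $r\le1/\sqrt\sigma$, take $B=R^2/2$.
	\item The general condition of \cite{NR} provides constants $C_1,C_2>0$ and a vector $b$ such that $|s(z)-s(w)-\inner{b,z-w}|\le C_1$ whenever $\|z-w\|_z<C_2r$. By \eqref{eq:dikin}, $\|h\|_z\le3r$ for all $z$ on the segment $[x-h,x+h]$. Cutting each half of the segment into $n=\lceil4/C_2\rceil$ equal pieces gives $s(x\pm h)-s(x)\le\pm\inner{b,h}+nC_1$. Take $B=nC_1$.
\end{enumerate}
The size of $\K$ also enters the constants in \cite{NR}, when cases 2 and 3 are reduced to case 4. This is unavoidable: for $\K=[-R,R]$, $F=-\log(R^2-x^2)$, $s=\sqrt{1+x^2}$ and $r=1$, the probability of leaving $[-1,1]$ in one step tends to zero as $R\to\infty$.

\subsection{Spectral Gap of the Markov Chain}

Set
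$$\delta\deq\frac{r}{16\sqrt d},\qquad\kappa\deq\frac{e^{-18-B}}{160}.$$
The first lemma is an explicit form of \cite[Lemma~3]{NR}, and is proved in Section~\ref{sec:overlap}.

\begin{lemma}\label{lem:overlap}
Under Condition~\ref{cond}, if $\rho(x,y)\le\delta$, then $\int_\Omega\min\{p(x,z),p(y,z)\}\,dz\ge\kappa$.
\end{lemma}

The second lemma converts a bound on increments at scale $\delta$ into a bound on a gradient. It is proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:approx}
Let $f$ and $m\ge0$ be bounded continuous functions on $\Omega$ such that
\begin{align}\label{eq:increment}
	|f(x)-f(y)|\le m(x)+m(y)\qquad\text{whenever }\rho(x,y)\le\delta .
\end{align}
Then there is a locally Lipschitz $g$ with $|f-g|\le m$ everywhere and $|\nabla g|_*\le4m/\delta$ almost everywhere.
\end{lemma}

\begin{proposition}\label{prop:gap}
Assume Condition~\ref{cond}, and let $\Delta=r^2/(Cd\nu)$ with $C=e^{34+B}$. Every $f\in\LL_2(\mu)$ with $\int f\,d\mu=0$ satisfies
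$$\|\Ps f\|_\mu\le(1-\Delta)\|f\|_\mu .$$
\end{proposition}

\begin{proof}
Since $\Ps$ is self-adjoint and positive semidefinite, it suffices to prove $\cE(f)\ge\Delta\Var_\mu f$. By density we may take $f$ continuous on $\K$. Define
$$m(x)\deq\Big(\frac1\kappa\int_\Omega(f(x)-f(z))^2p(x,z)\,dz\Big)^{1/2},\qquad\text{so that}\qquad\|m\|_\mu^2=\frac{2\cE(f)}{\kappa}.$$
This function is bounded. It is continuous by dominated convergence, because $p$ is continuous and $p(x,z)\le G_x(x)$.

Suppose $\rho(x,y)\le\delta$. The measure $\min\{p(x,z),p(y,z)\}\,dz$ has mass at least $\kappa$ by Lemma~\ref{lem:overlap}. The triangle inequality in $\LL_2$ of this measure, applied to
$$f(x)-f(y)=(f(x)-f(z))+(f(z)-f(y)),$$
gives \eqref{eq:increment}. Take $g$ from Lemma~\ref{lem:approx}. By Theorem~\ref{thm:poincare},
$$\sqrt{\Var_\mu f}\le\|f-g\|_\mu+\sqrt{\Var_\mu g}\le\Big(1+\frac{8\sqrt\nu}{\delta}\Big)\|m\|_\mu\le\frac{9\sqrt\nu}{\delta}\|m\|_\mu .$$
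Hence $\Var_\mu f\le162\,\nu\,\cE(f)/(\kappa\delta^2)$, and the claim follows from $162\cdot160\cdot256<e^{16}$.
\end{proof}

\section{Tracking the Distributions}\label{sec:tracking}

We return to the sequence \eqref{eq:mu}. Assume that each pair $(s_t,r_t)$, $t\ge1$, satisfies Condition~\ref{cond}, and let $\Ps_t$ be its kernel. The walk starts from a law $\sigma_0$ with a density and makes $\tau_t$ steps in round $t$. Its law after that round is $\sigma_t\deq\sigma_{t-1}\Ps_t^{\tau_t}$.

\subsection{Measuring the Change and the Error}

Write $\|\cdot\|_t$ for the norm of $\LL_2(\mu_t)$, and let $w_t\deq d\mu_{t-1}/d\mu_t$. As in \cite{NR}, define
$$\beta_t\deq\sup_\K\max\{w_t,1/w_t\},\qquad\alpha_t\deq\|w_t\|_t,\qquad\xi_t\deq\Big\|\frac{d\sigma_t}{d\mu_t}-1\Big\|_t .$$

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\Delta_t\deq r_t^2/(Cd\nu)$ with $C=e^{34+B}$. For all $t\ge1$,
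\begin{align}\label{eq:main}
	\xi_t\le(1-\Delta_t)^{\tau_t}\Big(\sqrt{\beta_t}\,\xi_{t-1}+\frac{\beta_t-1}{\sqrt{\beta_t}}\Big).
\end{align}
In particular, since $\nu\ge1$ and $\beta_t\ge1$, the recurrence \eqref{eq:NR} holds.
\end{theorem}

\begin{proof}
We may assume that $\beta=\beta_t$ and $\xi_{t-1}$ are finite. Put $w=w_t$ and $u=d\sigma_{t-1}/d\mu_{t-1}$. The $\mu_t$-density of $\sigma_{t-1}$ is $wu$, so Proposition~\ref{prop:gap} gives
$$\xi_t\le(1-\Delta_t)^{\tau_t}\|wu-1\|_t\le(1-\Delta_t)^{\tau_t}\big(\|w(u-1)\|_t+\|w-1\|_t\big).$$
For the first term, $\|w(u-1)\|_t^2=\int w(u-1)^2\,d\mu_{t-1}\le\beta\xi_{t-1}^2$. For the second, integrate $(\beta-w)(w-1/\beta)\ge0$ against $\mu_t$, as in the Bhatia--Davis inequality. Since $\int w\,d\mu_t=1$, this gives $\|w-1\|_t^2\le\beta+1/\beta-2=(\beta-1)^2/\beta$.
\end{proof}

Because $(\beta_t-1)/\sqrt{\beta_t}\le\sqrt{\beta_t-1}$, the theorem also contains the alternative recurrence given in \cite{NR} for large $\beta_t$. Rules for choosing $\tau_t$ follow as they do there.

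\begin{corollary}
Let $\epsilon_0,\epsilon_1,\ldots>0$ and $\xi_0\le\epsilon_0$. If
$$\tau_t\ge\frac1{\Delta_t}\log\frac{\sqrt{\beta_t}\,\epsilon_{t-1}+\beta_t-1}{\epsilon_t}\qquad\text{for all }t\ge1,$$
then $\xi_t\le\epsilon_t$ for all $t$. For a constant accuracy $\epsilon_t=\epsilon\le1$, one step per round suffices as long as $\beta_t-1\le\epsilon\Delta_t/2$.
\end{corollary}

\begin{proof}
Use \eqref{eq:main}, $1-\Delta_t\le e^{-\Delta_t}$ and induction. In the last case, $\sqrt{\beta_t}\,\epsilon+\beta_t-1\le\epsilon+2(\beta_t-1)\le\epsilon e^{\Delta_t}$.
\end{proof}

The total variation guarantee \cite[Proposition~9]{NR} is recovered as well, by the same argument and with the improved rate.

\begin{proposition}
Let $\epsilon_0,\epsilon_1,\ldots>0$. If $d_{TV}(\sigma_0,\mu_0)\le\epsilon_0$ and $\tau_t\ge\Delta_t^{-1}\log(\alpha_t/\epsilon_t)$ for all $t\ge1$, then $d_{TV}(\sigma_t,\mu_t)\le\epsilon_0+\cdots+\epsilon_t$ for all $t$.
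\end{proposition}

\begin{proof}
Compare both measures with $\mu_{t-1}\Ps_t^{\tau_t}$. Its distance from $\sigma_t$ is at most $d_{TV}(\sigma_{t-1},\mu_{t-1})$. By Proposition~\ref{prop:gap} and $\|w_t-1\|_t\le\alpha_t$, its distance from $\mu_t$ is at most $(1-\Delta_t)^{\tau_t}\alpha_t\le\epsilon_t$.
\end{proof}

\section{Applications}\label{sec:apps}

\begin{example}[Linear potentials]
The applications in \cite{NR} to linear optimization and to prediction with linear costs use linear $s_t$. Here $B=0$ and $r_t=1/d$, so $1/\Delta_t=O(d^3\nu)$ for every barrier, in place of $O(d^3\nu^2)$.
\end{example}

\begin{example}[The order of the rate is optimal]
Let $\K$ be the unit ball, $s=0$ and $F(x)=-\nu\log(1-|x|^2)$, a barrier with parameter $\nu$. Then $H(x)^{-1}\preceq\frac{1-|x|^2}{2\nu}I$ and $\int(1-|x|^2)\,d\mu=\frac2{d+2}$. The function $f(x)=x_1$ has variance $\frac1{d+2}$, and $p(x,z)\le\frac12G_x(z)$ gives
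$$\cE(f)\le\frac14\cdot\frac{r^2}{2d}\cdot\frac1{2\nu}\cdot\frac2{d+2}=\frac{r^2}{8d\nu}\Var_\mu f .$$
Thus Proposition~\ref{prop:gap} is sharp up to a universal constant for all $d$, $\nu$ and $r\le1/d$.
\end{example}

\section{Proofs}\label{sec:proofs}

We use Pr\'ekopa's theorem \cite{Prekopa} in the following form: if $U\subset\R^d$ is a convex body, $J$ is an interval and $\Psi$ is convex and continuous on $U\times J$, then $\theta\mapsto-\log\int_Ue^{-\Psi(x,\theta)}dx$ is convex on $J$. It yields the case of the Brascamp--Lieb inequality that we need.

\begin{lemma}\label{lem:BL}
Let $U\subset\Omega$ be a convex body, and let $\lambda$ be the probability measure on $U$ with density proportional to $e^{-s-F/\nu}$. Every locally Lipschitz $h:\Omega\to\R$ satisfies $\Var_\lambda h\le\nu\int|\nabla h|_*^2\,d\lambda$.
\end{lemma}

\begin{proof}
We may assume that $h$ is smooth, since its mollifications converge uniformly on $U$ and their gradients converge boundedly almost everywhere. Let $q$ be a polynomial with $q>\nu|\nabla h|_*^2$ on $U$, and put
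$$\Phi(x,\theta)\deq\frac{F(x)}\nu+\theta h(x)+\frac{\theta^2}2q(x),\qquad\text{so that}\qquad
D^2\Phi(x,0)=\begin{pmatrix}H(x)/\nu&\nabla h(x)\\ \nabla h(x)^\tr&q(x)\end{pmatrix}.$$
This matrix is positive definite on $U$, because the Schur complement $q-\nu|\nabla h|_*^2$ is positive. By compactness, $\Phi$ is convex on $U\times[-\epsilon,\epsilon]$ for some $\epsilon>0$. Apply Pr\'ekopa's theorem to $s+\Phi$:
$$0\le-\frac{d^2}{d\theta^2}\Big|_{\theta=0}\log\int_Ue^{-s(x)-\Phi(x,\theta)}\,dx=\int q\,d\lambda-\Var_\lambda h .$$
Now let $q$ tend to $\nu|\nabla h|_*^2$ uniformly on $U$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poincare}}]
Take $U$ and $\lambda$ as in Lemma~\ref{lem:BL}, and write $\|\phi\|_U^2\deq\int_U\phi^2\,d\mu$. Choose the constant $c$ so that $h\deq(g-c)e^{F/(2\nu)}$ has mean zero under $\lambda$. Then
$$\nabla h=e^{F/(2\nu)}\Big(\nabla g+\frac{g-c}{2\nu}\nabla F\Big).$$
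When Lemma~\ref{lem:BL} is applied to $h$, the factors $e^{F/\nu}$ and $e^{-F/\nu}$ cancel on both sides. Using $|\nabla F|_*\le\sqrt\nu$, we obtain
$$\|g-c\|_U\le\sqrt\nu\,\Big\||\nabla g|_*+\frac{|g-c|}{2\sqrt\nu}\Big\|_U\le\sqrt\nu\,\big\||\nabla g|_*\big\|_U+\frac12\|g-c\|_U .$$
Hence $\|g-c\|_U^2\le4\nu\int|\nabla g|_*^2\,d\mu$. Since $c$ is a weighted average of $g$, we have $|g-c|\le2\sup|g|$, and so
$$\Var_\mu g\le\int(g-c)^2\,d\mu\le4\nu\int|\nabla g|_*^2\,d\mu+4\mu(\Omega\setminus U)\sup g^2 .$$
Let $U$ increase to $\Omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
Define
$$g(x)\deq\inf\Big\{f(y)+m(y)+\frac4\delta\int_\Gamma m\;:\;y\in\Omega,\ \Gamma\text{ a path from }y\text{ to }x\Big\}.$$
The constant path gives $g\le f+m$. For the lower bound, cut a path $\Gamma$ from $y$ to $x$ into $n\ge0$ arcs of length $\delta/2$, followed by one shorter arc. For $1\le i\le n$, let $x_i$ minimize $m$ on the $i$-th arc, so that $\frac\delta2\sum_im(x_i)\le\int_\Gamma m$. Consecutive points of the list $y,x_1,\ldots,x_n,x$ are within $\rho$-distance $\delta$. Summing \eqref{eq:increment} along the list,
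$$f(x)-f(y)\le m(x)+m(y)+2\sum_{i=1}^nm(x_i)\le m(x)+m(y)+\frac4\delta\int_\Gamma m .$$
Thus $g\ge f-m$.

Appending a straight segment to a path shows that $|g(x)-g(x')|\le\frac4\delta\int_{[x,x']}m$. As $m$ and $H$ are continuous, $g$ is locally Lipschitz, hence differentiable almost everywhere. At a point $x$ of differentiability the same bound gives $|\inner{\nabla g(x),v}|\le\frac4\delta m(x)\|v\|_x$ for all $v$, that is, $|\nabla g|_*\le4m/\delta$.
\end{proof}

\section{Overlap of the Transition Kernels}\label{sec:overlap}

Because $r\le1/d$, all the Gaussian densities involved can be compared with a single one, centered at whichever of the two points has the smaller value of $s$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:overlap}}]
By symmetry, assume $s(x)\le s(y)$. The statement is affine invariant, so we may also assume $x=0$ and $H(0)=I$. By \eqref{eq:dikin}, lengths inside the ball $\{|z|\le\frac12\}$ are at least half of the Euclidean ones. Therefore $\rho(0,y)\ge\frac12\min\{|y|,\frac12\}$, and since $\delta<\frac14$ we get $|y|\le2\delta=r/(8\sqrt d)$.

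Consider the sets
$$A\deq\big\{z:\ |z|\le\tfrac34r,\ |\inner{y,z}|\le r^2/d\big\}\subset\Omega,\qquad A'\deq\{z\in A:\ s(z)\le s(0)+B\}.$$
For $z$ drawn from $G_0$ we have $\E|z|^2=r^2/2$ and $\E\inner{y,z}^2\le r^4/(128d^2)$. By Markov's inequality,
$$\int_AG_0\ge1-\frac89-\frac1{128}>\frac1{10}.$$
Both $A$ and $G_0$ are invariant under $z\mapsto-z$. For each $z\in A$, Condition~\ref{cond} puts at least one of $z$ and $-z$ in $A'$. Hence $\int_{A'}G_0\ge\frac1{20}$.

Fix $z\in A'$ and $v\in\{0,y\}$. Then $|z-v|\le r$ and $|z-v|^2\le|z|^2+3r^2/d$. Each $w\in\{v,z\}$ has $|w|\le\frac3{4d}$, so \eqref{eq:dikin} gives
$$\sqrt{\det H(w)}\ge\Big(1-\frac3{4d}\Big)^d\ge\frac14,\qquad H(w)\preceq\Big(1-\frac3{4d}\Big)^{-2}I\preceq\Big(1+\frac{15}d\Big)I .$$
Here we used Bernoulli's inequality and the convexity of $u\mapsto(1-\frac34u)^{-2}$ on $[0,1]$. It follows that $\|z-v\|_w^2\le|z|^2+18r^2/d$, and so both $G_v(z)$ and $G_z(v)$ are at least $\frac14e^{-18}G_0(z)$. Moreover, $s(v)-s(z)\ge s(0)-s(z)\ge-B$. By \eqref{eq:p},
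$$\min\{p(0,z),p(y,z)\}\ge\tfrac18e^{-18-B}G_0(z)\qquad\text{for all }z\in A'.$$
Integrating over $A'$ gives the bound $\kappa$.
\end{proof}

\section{Self-Concordant Barriers}\label{sec:barriers}

A self-concordant barrier for $\K$ with parameter $\nu\ge1$ is a convex $C^3$ function $F:\Omega\to\R$ that tends to infinity at the boundary and satisfies
$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad\inner{\nabla F(x),h}^2\le\nu\|h\|_x^2$$
for all $x\in\Omega$ and $h\in\R^d$. We use one standard consequence of this definition \cite[Theorem~2.1.1]{NN}: if $\|h\|_x\le a<1$, then
\begin{align}\label{eq:dikin}
	x+h\in\Omega\qquad\text{and}\qquad(1-a)^2H(x)\preceq H(x+h)\preceq(1-a)^{-2}H(x).
\end{align}
Since $\K$ is bounded, the first assertion forces $H(x)$ to be positive definite. The second defining inequality then reads $|\nabla F|_*^2\le\nu$.

\end{document}
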